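# A quasi-polynomial scheme with resource augmentation for synchronizing energy production and fleet routing in doubling metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hydrogen made from sunlight is available at irregular times, so the vehicles that use it must be scheduled together with its production. The guarantees we know of for this problem concern one vehicle on a prescribed route. We optimize production, refuelings and tours jointly, for any number of identical vehicles and a fixed number of micro-plants. We assume that energy consumption is a metric of bounded doubling dimension, that travel time is a metric proportional to it up to a bounded factor, and that surplus hydrogen may be released.

For every fixed $\varepsilon>0$, a randomized algorithm finds a plan whose value is at most the original optimum, provided that travel times and consumptions are divided by $1+\varepsilon$. The fleet size, tanks, production rates and deadline are unchanged. The running time is quasi-polynomial when times and quantities are written in unary. If either of the two improvements is withheld, finding a feasible plan is NP-hard. The main tool is a relay construction after which only polylogarithmically many vehicles need to be followed individually.

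**Keywords:** Synchronization, Hydrogen production, Vehicle routing, Approximation scheme, Resource augmentation, Matching.

## 1 Introduction

When a fleet produces its own fuel, routing and production constrain each other. The sun determines when hydrogen can be made, small tanks limit how much can be kept, and the tours determine when a vehicle is present to take it.

Bendali, Mole Kamga, Mailfert, Quilliot and Toussaint formalized this situation as the Synchronous Management of Energy Production and Consumption problem (*SMEPC*). They gave dynamic programs and an approximation scheme [3, 4], and then a mixed integer formulation [2]. These works treat one vehicle that visits its stations in a given order. The conclusion of [2] names two further goals: optimizing the tour and handling several vehicles.

Related models have been studied separately. Fleets that share charging stations are treated computationally in [10, 16]. Approximation algorithms exist for tours of bounded length [11], for routing with refueling depots [14] and for vehicles of different speeds [7], but their supply of energy does not depend on time. To our knowledge, no guarantee was known for the joint problem.

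This paper addresses both goals of [2]. Under the assumptions stated in the abstract, we reach the optimal value in quasi-polynomial time, using vehicles that are better by an arbitrarily small factor. The metric assumptions hold for Euclidean times and Manhattan consumptions in the plane, which is the setting of the experiments in [2].

The main obstacle is the size of the fleet. Recording every tank level takes a number of states exponential in the number of vehicles. Rounding the levels does not help directly, because a vehicle may live on many refuelings, each smaller than the rounding error. These refuelings cannot in general be moved in time, since the production rates are arbitrary, and vehicles cannot pass hydrogen to each other. We let a few parked vehicles collect the small refuelings of the rest of the fleet. Each parked vehicle then takes over the itinerary of a passing one. A bipartite matching ensures that a suitable vehicle passes at the right moment.

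Several ingredients are borrowed. The matching with buckets follows Shmoys and Tardos [13]. The routing part uses the random hierarchical partitions of Arora [1] and Talwar [15]. Counting path fragments by rounded size, and reassigning a small part of the demand, come from the schemes for capacitated routing of Das and Mathieu [6] and of Jayaprakash and Salavatipour [9]. Here the reassignment must keep every trip within its own budgets while reducing the number of trips.

Section 2 defines the problem and states the main theorem. Section 3 gives the relay construction, and Section 4 turns it into a shortest path computation. Section 5 treats the tours. Section 6 proves the main theorem, gives weaker guarantees for arbitrary metrics, and shows why augmentation is needed. Section 7 lists open questions.

## 2 Problem description, definitions and notations

### 2.1 *The model*

There is a set $V$ of $M$ *stations* and a set of $F$ *sites*. One site is the depot. Travel times $t$ and consumptions $e$ are symmetric, integer-valued metrics on the stations and sites. The horizon $[0,T_{\rm Max}]$ consists of $N$ periods of length $p$.

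- Each site has a micro-plant with its own capacity $C^{\rm MP}$, initial load $H_0$, rates $R_i$, activation cost $Cost^F$ and production costs $Cost^V_i$. A depot without a plant has all these data equal to zero.
- In period $i$, a plant is idle, or produces $R_i$ units, or refuels one vehicle. That vehicle stays at the site for the whole period. Producing costs $Cost^V_i$, plus $Cost^F$ unless the plant produced in the preceding period.
- There are $K$ identical vehicles of capacity $C^{\rm Veh}$. Each starts at the depot with load $E_0$ and must be back by $T_{\rm Max}$ with load at least $E_0$.
- Vehicles drive *legs*. A leg is a path from a site to a site, possibly the same one, whose inner points are stations. Vehicles may wait at sites.
- Every load stays between zero and the capacity of its tank. Every plant ends with at least its initial load. Surplus hydrogen may be released, including at the moment it is produced or delivered.

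Quantities are integers and costs are nonnegative. A *plan* is a set of decisions that respects these rules and visits every station.

Release is not allowed in [2]. Allowing it can only lower the optimum, and it can be removed from any plan as follows. A vehicle need never release hydrogen, since it can take at each refueling only what fits in its tank. A plant need not release any if its tank is enlarged by $\max_i R_i$: it skips a production period whenever it already holds $C^{\rm MP}$ or more. Its load is then never lower than before. The skipped periods form a suffix of each production interval, so the cost does not increase.

### 2.2 *The objective*

The *value* of a plan is $Cost+\alpha T$. Here $Cost$ is the total activation and production cost, $T$ is the date at which the last vehicle finishes, and $\alpha\ge0$ is given. Let $\mathrm{OPT}$ be the least value of a plan. A *$\rho$-plan* is a plan for the instance in which $t$ and $e$ are divided by $\rho$ and all other data are kept.

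We use three parameters.

- $Z\ge2$ is an upper bound on $M,F,K,T_{\rm Max}$ and on all capacities, rates and distances. Costs may be written in binary, and we omit the polynomial factor due to their length.
- $D$ is the doubling dimension of $e$: every ball can be covered by $2^D$ balls of half its radius.
- $\kappa$ is the least number such that $\nu e\le t\le\kappa\nu e$ for some $\nu>0$.

For integer points of the plane, with Manhattan consumptions and Euclidean times rounded up, $D=O(1)$ and $\kappa\le\sqrt2$.

**Theorem 2.1.** *Fix $\varepsilon>0$ and upper bounds on $F$, $D$ and $\kappa$. There is a randomized algorithm with running time $Z^{O((\log Z)^{6D+8})}$ which, on every feasible instance, returns with probability at least $1/2$ a $(1+\varepsilon)$-plan of value at most $\mathrm{OPT}$.*

The number of vehicles is part of the input. The success probability can be raised by repetition. From now on, $\varepsilon\le1/2$ is a power of $1/2$.

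## 3 Structural study of the fleet

### 3.1 Jobs and schedules

Sections 3 and 4 use no geometry. We are given $m$ *classes*. Class $c$ has an origin site, a destination site, a duration $\tau_c$ and a consumption $w_c$, where $\tau_c,w_c\in\{1,\dots,Z\}$.

A *schedule* is defined like a plan, except that vehicles perform *jobs* of these classes instead of legs and there are no stations to visit. Its *profile* $(n_c)$ counts the jobs of each class. In a *relaxed schedule*, a job of class $c$ takes time $(1-\varepsilon)\tau_c$ and consumes $(1-\varepsilon)w_c$.

Fix $\eta\in(0,1)$ and a schedule $S^*$ with profile $(n^*_c)$. Note that $n_c^*\le Z^2$. We normalize $S^*$ without increasing its value:

- All dates are integers, since jobs can be shifted to the left.
- No vehicle releases hydrogen.
- Every refueling has a positive integer amount. Indeed, once the other decisions are fixed, the quantities form a network flow with integer data.

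The *balance* of a vehicle is its load minus $E_0$. Admissible balances form an interval containing $0$, and final balances must be nonnegative. Set $\mu=\varepsilon^3/2048$ and define

$$\mathcal B=\{\,q\mu2^k:\ q\in\mathbb Z,\ |q|\le1/\mu,\ 0\le k\le\lceil\log_2Z\rceil\,\}.$$

Let $\lfloor z\rfloor_{\mathcal B}$ be the largest element of $\mathcal B$ not exceeding $z$. If $h=2^k$ with $k$ in the above range, then

$$|z|\le h\quad\Longrightarrow\quad z-\mu h\le\lfloor z\rfloor_{\mathcal B}\le z.\tag{1}$$

For an integer date $u$, let $\mathcal T(u)$ be the set of integers $v\in[u,T_{\rm Max}]$ such that, for some $k\ge0$, $2^k$ divides $v$ and $v-u\le2^{k+1}/\varepsilon$. We have $|\mathcal B|=O(\varepsilon^{-3}\log Z)$ and $|\mathcal T(u)|=O(\varepsilon^{-1}\log Z)$.

We group the jobs of a relaxed schedule into *runs*. A run is a sequence of jobs performed by one vehicle without refueling. It starts at an integer date and has a declared integer end, no earlier than its real end.

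The *status* of a vehicle at date $u$ consists of the site, date and balance that it will have at the end of its current run or refueling, after any release. For a waiting vehicle, the date is $u$. A status is *standard* if its date is in $\mathcal T(u)$ and its balance is in $\mathcal B$.

A relaxed schedule is *$J$-sparse* if all amounts refueled or released are multiples of $\mu$ and, at every moment, all but $J$ vehicles have a standard status. Simultaneous actions are taken in some order, and the condition must also hold between them.

### 3.2 Stages

The *itinerary* of a vehicle is its sequence of jobs and refuelings in $S^*$. The *size* of such an event is the amount consumed or received. We cut each itinerary into *stages*.

Suppose that a stage begins when the balance in $S^*$ is $x$. Let $h$ be the least power of two with $h\ge\max(1,|x|)$. The *body* of the stage is the longest sequence of following events whose total size is less than $\varepsilon h/16$. The next event, if there is one, *closes* the stage. Let $x'$ be the balance in $S^*$ after that event.

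Put $a=\varepsilon^2h/128$. A refueling of the body is *small* if its amount is at most $a$. Let $j$ be the total amount of the small refuelings divided by $a$, rounded down. Then $j<8/\varepsilon$. The stage is *relayed* if $j\ge2$.

The *rounded execution* of a stage starts with balance $\lfloor(1-\varepsilon/2)x\rfloor_{\mathcal B}$ and uses relaxed jobs. It follows these rules.

1. All small refuelings are skipped. In a relayed stage, one of them is designated as the *relay point*, and there the balance rises by $(j-1)a$. Section 3.4 explains how this rise is obtained.
2. The other refuelings take place in their original periods.
3. These refuelings and the relay point divide the jobs of the body into runs.
4. After each run, refueling or relay of the body, the balance is rounded down to $\mathcal B$.
5. The closing event is performed separately, and the balance is then reduced to $\lfloor(1-\varepsilon/2)x'\rfloor_{\mathcal B}$. A closing refueling takes only what is needed.

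The *direct execution* has the same starting balance and the same rule 5. In the body it performs all events, without relay or rounding.

**Lemma 3.1.** *In either execution, and for any relay point, all balances in the body lie between $0$ and $x$, and rule 5 can be applied. An itinerary whose stages are executed in these ways has admissible balances throughout and ends with a nonnegative balance.*

*Proof.* The body has fewer than $8/\varepsilon$ refuelings that are not small, at most one relay, and at most $8/\varepsilon+2$ runs. Counting the starting balance, there are at most $32/\varepsilon$ roundings. As long as balances lie in $[-h,h]$, inequality (1) bounds the total rounding loss by $32\mu h/\varepsilon=\varepsilon^2h/64$.

If $x=0$, the body is empty and the starting balance is $0$. Otherwise $h<2|x|$. By induction, each balance in the body differs from $(1-\varepsilon/2)x$ by at most

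$$\varepsilon h/16+\varepsilon^2h/64<\varepsilon|x|/4 .$$

It therefore lies between $0$ and $x$, and so it is admissible and belongs to $[-h,h]$. In the same way, $\lfloor(1-\varepsilon/2)x'\rfloor_{\mathcal B}$ lies between $0$ and $x'$.

Suppose that the stage is closed. Let $Q$ and $W$ be the amounts received and consumed during it in $S^*$. Then $x'=x+Q-W$ and $Q+W\ge\varepsilon h/16$. Rule 1 loses less than $2a=\varepsilon^2h/64$. The balance available after the closing event is thus at least

$$\Big(1-\frac\varepsilon2\Big)x+Q-(1-\varepsilon)W-\frac{\varepsilon^2h}{32}
=\Big(1-\frac\varepsilon2\Big)x'+\frac\varepsilon2(Q+W)-\frac{\varepsilon^2h}{32}
\ \ge\Big(1-\frac\varepsilon2\Big)x'.$$

If the last stage is closed, then $x'\ge0$, and the final balance is nonnegative. If it is not closed, its total size is less than $|x|$. Since the itinerary ends with a nonnegative balance in $S^*$, we get $x>0$, and the first assertion applies. □

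It remains to give dates to the runs. Suppose that in $S^*$ the first job of a run starts at $u$ and its last job ends at $v$. Let $2^k$ be the largest power of two not exceeding $\max(1,\varepsilon(v-u))$. Start the run at $u$, and declare its end to be $v'=2^k\lfloor v/2^k\rfloor$. Then

$$(1-\varepsilon)(v-u)\le v'-u\le v-u<2^{k+1}/\varepsilon .\tag{2}$$

The relaxed jobs therefore fit, the run ends no later than in $S^*$, and $v'\in\mathcal T(u')$ for every integer $u'\in[u,v']$.

### 3.3 Matching the stages

Let $d$ be a small refueling of a relayed stage. Its *type* is $(f,b,h,j)$, where $f$ is its site and $b\in\mathcal B$ is the balance just before the relay if $d$ is chosen as relay point. Every stage starts with a prescribed balance, so $b$ does not depend on the choices made in other stages. The number of types is at most

$$Y=O(F\varepsilon^{-4}\log^2Z).$$

We divide the itineraries into three kinds.

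- An itinerary is *heavy* if it contains more than $\eta n_c^*/(9Y)$ jobs of some class $c$. There are at most $9mY/\eta$ heavy itineraries.
- The *escorts* are chosen type by type. Among the remaining itineraries that contain a refueling of the current type, take the three whose last such refueling is latest. If there are fewer than three, take all of them.
- All other itineraries are *ordinary*.

If a type occurs in an ordinary itinerary, it has three escorts of its own. Each of them contains a refueling of this type that is later than all those in ordinary itineraries.

In each relayed stage of an ordinary itinerary, give the small refuelings *weights* that are proportional to their amounts and sum to $1$. Their total amount is at least $ja$. Hence each weight is at most $1/j$, and each amount is at least $ja$ times the weight.

For each type, lay its weighted refuelings in chronological order as consecutive intervals of the real line, starting at $0$, with lengths equal to their weights. The intervals $(\ell-1,\ell]$, $\ell=1,2,\dots$, that they reach are the *buckets* of the type. A refueling *meets* a bucket if they overlap in positive length. It *belongs* to the bucket containing its right endpoint.

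**Lemma 3.2.**

1. *The relayed stages of ordinary itineraries can be matched to distinct buckets, and given relay points that meet these buckets.*
2. *If a bucket is not the last of its type, the refuelings belonging to it have total amount at least $(j-1)a$.*
3. *Within a type, the refuelings belonging to bucket $\ell+2$ come strictly after those meeting bucket $\ell$, and strictly before those meeting any bucket $\ell'\ge\ell+3$.*

*Proof.* The overlap lengths define a fractional matching between stages and buckets. Each stage has total weight $1$, possibly spread over several types, and each bucket has total weight at most $1$. Hall's theorem gives the first assertion.

If bucket $\ell$ is not the last, the refuelings belonging to it cover at least $(\ell-1,\ell-1/j]$. This gives the second assertion.

Weights are at most $1/2$, so a refueling that meets bucket $\ell$ belongs to bucket $\ell$ or $\ell+1$. Refuelings of one type occupy distinct periods, because they occur at the same site. The third assertion follows. □

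### 3.4 The relay construction

**Theorem 3.3.** *There is a $J$-sparse relaxed schedule, with $J=O(Fm\eta^{-1}\varepsilon^{-4}\log^2Z)$, whose value is at most that of $S^*$ and whose profile satisfies $(1-\eta)n^*_c\le n_c\le n_c^*$ for all $c$.*

*Proof.* The plants produce as in $S^*$. Heavy itineraries keep their dates and balances, with one job per run.

*Cancel* every ordinary itinerary that has a stage matched to one of the last three buckets of a type. The vehicles of cancelled itineraries and of escorts stay at the depot. The other ordinary itineraries begin their rounded executions, with the relay points of Lemma 3.2.

*Relays.* A *lane* is a type together with a residue modulo $3$. Suppose that a vehicle reaches a relay point of type $(f,b,h,j)$, in a stage matched to bucket $\ell$. At the start of that period it is at site $f$ with balance $b$. It leaves its itinerary and parks in the lane given by this type and $\ell\bmod3$. There it uses the refuelings belonging to bucket $\ell+2$ to raise its balance to exactly $b+(j-1)a$.

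This is possible by parts 2 and 3 of Lemma 3.2, since bucket $\ell+2$ exists and is not the last. The new balance is admissible by Lemma 3.1.

If the lane was empty when the vehicle arrived, the rest of its itinerary is *abandoned*. Otherwise, the vehicle previously parked in the lane takes the itinerary over. By Lemma 3.2(3), the relays of a lane occur in the order of their buckets, and this earlier vehicle has finished collecting. It is at site $f$ with balance $b+(j-1)a$, exactly as rule 1 requires. Thus a lane holds one vehicle from its first relay onwards.

*Return of the parked vehicles.* Assign the three escorts of a type to its three lanes. The last vehicle parked in a lane waits for the last refueling of that type in its escort. By the choice of the escorts, it has finished collecting by then.

Its site and balance are those that the escort would have just after a relay at this point. It takes the escort over, finishes the current stage by rounded execution, and performs the later stages by direct execution. By Lemma 3.1, it ends at the depot with a nonnegative balance.

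*Feasibility and value.* Every vehicle now either stays at the depot or finishes an itinerary. Each refueling of $S^*$ is used by at most one vehicle, in its original period and for at most its original amount. The plants release the remainder. The cost is unchanged, and by (2) no activity ends later than in $S^*$. All amounts are multiples of $\mu$, since $1$, $\varepsilon$ and $a$ are.

*Profile.* No job is performed twice. Jobs are lost only in escorts, cancelled itineraries and abandoned itineraries, and there are at most $3Y$ of each. None of them is heavy, so at most $\eta n^*_c$ jobs of class $c$ are lost.

*Sparsity.* By (2) and rules 4 and 5, a vehicle in rounded execution has a standard status unless it is being refueled. The exceptions are therefore the heavy vehicles, at most $F$ vehicles being refueled, and at most one vehicle per lane, which is parked or following an escort. One more covers the instant of a relay. Hence $J=\lceil9mY/\eta\rceil+3Y+F+1$ suffices. □

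## 4 A shortest path formulation

Since the vehicles are identical, a sparse schedule is described at any moment by few numbers.

**Theorem 4.1.** *With $J$ as in Theorem 3.3, one can compute in time $(Z/\varepsilon)^{O(J)}$ a list of relaxed schedules with the following property. For every schedule with profile $(n_c^*)$, the list contains one of no larger value with $n_c\ge(1-\eta)n_c^*$ for all $c$.*

*Proof.* For each integer $T\le T_{\rm Max}$ we build a digraph. A node records:

- the current integer date $u$;
- the load and current activity of each plant, and whether it has made its decision for the current period;
- the profile of the jobs assigned so far, in $\{0,\dots,Z^2\}^m$;
- the multiset of the $K$ statuses, of which at most $J$ are not standard.

Loads and balances are admissible multiples of $\mu$. There are $O(F\varepsilon^{-4}\log^2Z)$ standard statuses, each with multiplicity at most $K$. The number of nodes is therefore $(Z/\varepsilon)^{O(J)}$. There are four kinds of arcs.

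1. A waiting vehicle starts a run. The arc chooses a multiset of jobs that can be chained from the vehicle's site, which is an Euler trail condition. It also chooses a declared end at most $T$ and a final balance that leave enough time and hydrogen for these jobs.
2. A waiting vehicle releases hydrogen.
3. At the start of a period, a plant decides to be idle, to produce, or to refuel a vehicle waiting at its site. A refueling must end by $T$. Loads are updated, with any release, and the arc carries the activation and production cost.
4. The date advances by one, provided that all plants have made their decisions.

A node is final if $u=T_{\rm Max}$ and the final conditions of Section 2.1 hold.

A path from the initial node to a final node gives a relaxed schedule that finishes by $T$ and whose cost is the length of the path. Conversely, the schedule of Theorem 3.3 gives such a path when $T$ is the finishing date of $S^*$. For every $T$ and every attainable profile, we list a shortest path to a final node with that profile. □

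## 5 Structural study of the tours

### 5.1 Classes and partitions

Round the time and the consumption of a leg $\Gamma$ down to the set $\{\lceil(1+\varepsilon)^k\rceil:k\ge0\}$. Together with its two sites, this defines its class $c$, and

$$\tau_c\le t(\Gamma)\le(1+\varepsilon)\tau_c,\qquad w_c\le e(\Gamma)\le(1+\varepsilon)w_c.\tag{3}$$

We keep the classes with $\tau_c,w_c\le Z$ for which the direct drive between the two sites satisfies the upper bounds in (3). By the triangle inequality, these include the classes of all legs of positive length in a plan. For fixed $F$ and $\varepsilon$, their number is $m=O(\log^2Z)$.

A leg *fits* class $c$ if it has the same origin and destination, time at most $(1+\varepsilon)^3\tau_c$, and consumption at most $(1+\varepsilon)^3w_c$. A *cover* is a family of legs, each containing a station, that visits every station exactly once.

Distances in this section refer to $e$. An *$r$-net* of a set is a maximal subset with pairwise distances greater than $r$. If the set has diameter at most $r'$, where $r'\ge r$, the net has $O(r'/r)^D$ points.

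Let $L=\lceil\log_2Z\rceil$. For each $i\in\{0,\dots,L-1\}$, fix an ordered $2^{i-3}$-net of $V$ and draw a radius uniformly from $[2^{i-3},2^{i-2}]$. Assign each station to the first net point within this radius. Let $\mathcal P_i$ be the common refinement of the partitions obtained for $i,\dots,L-1$, and let $\mathcal P_L=\{V\}$. The *clusters* of $\mathcal P_i$ have diameter at most $2^i$, and those of $\mathcal P_0$ are singletons.

At step $i$, a set of diameter $r\le2^i$ can be split by only $2^{O(D)}$ net points. Each of them splits it with probability at most $r/2^{i-3}$. Summing over the steps gives a constant $\chi\ge1$, depending only on $D$, such that for every $A\subseteq V$,

$$\Pr[\mathcal P_i\text{ splits }A]\le\chi\operatorname{diam}(A)/2^i.\tag{4}$$

We now fix the parameters. Put $\sigma=\varepsilon/(10\kappa)$. Let $s=O(1/\sigma)^D$ bound the size of a $\sigma w$-net in any set of diameter at most $4w$, and put

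$$\eta=\sigma/(32s^2).$$

Choose a rational $\xi>0$ with $1/\xi=O(\log^3Z)$ such that

$$\xi\le\frac{\sigma^2}{4096\,\chi Lms^2},\qquad(1+\xi)^{1+L\lceil\log_2M\rceil}\le1+\varepsilon.\tag{5}$$

For distinct stations $u,v$, put $\Delta(u,v)=8\xi2^i$, where $i$ is the lowest level at which they share a cluster. For a leg $\Gamma$, let $\Delta(\Gamma)$ be the sum of $\Delta$ over its pairs of consecutive stations. By (4),

$$\mathbb E\,\Delta(\Gamma)\le16\chi L\xi\,e(\Gamma).\tag{6}$$

### 5.2 Enumeration of covers

**Lemma 5.1.** *Given the partitions, one can compute in time $Z^{O((\log Z)^{6D+8})}$ a list of covers with the following property. Consider any cover for which the numbers*

$$(1+\varepsilon)\big(t(\Gamma)+\kappa\nu\Delta(\Gamma)\big)\quad\text{and}\quad(1+\varepsilon)\big(e(\Gamma)+\Delta(\Gamma)\big)\tag{7}$$

*are at most $4Z$ for all its legs $\Gamma$. Its legs are in bijection with those of some listed cover. The image of $\Gamma$ has the same origin and destination, and its time and consumption are bounded by (7).*

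*Proof.* Fix a $\xi2^i$-net in each cluster $A\in\mathcal P_i$. A *label* for $A$ is a tuple $(z,z',\hat t,\hat e)$. Each of $z,z'$ is a site or a net point. Each of $\hat t,\hat e$ is zero or a power of $1+\xi$ in $[1,4Z]$.

A path *realizes* the label if its time and consumption are at most $\hat t$ and $\hat e$, and its ends agree with $z$ and $z'$. An end agrees with a site if it equals that site. It agrees with a net point if it is a station within distance $2\xi2^i$ of that point.

There are $O((\log Z)^{6D+8})$ labels. For each cluster we generate multisets of at most $M$ labels. With each multiset we store one family of realizing paths whose stations partition the cluster.

For a singleton $\{v\}$, take the paths consisting of $v$, with or without a site at each end, and round their lengths up.

For a cluster of level $i\ge1$, first move each net point in the labels of its children to a nearest point of its own net. Agreement is preserved, because $2\xi2^{i-1}+\xi2^i=2\xi2^i$. Next, form all unions of one multiset per child, adding the children one at a time and discarding duplicates.

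Finally, close the collection under *joins*. If $z_2$ and $z_3$ are net points, a join replaces $(z_1,z_2,\hat t,\hat e)$ and $(z_3,z_4,\hat t',\hat e')$ by one label with ends $z_1,z_4$ and lengths

$$\hat t+\hat t'+t(z_2,z_3)+4\kappa\nu\xi2^i,\qquad\hat e+\hat e'+e(z_2,z_3)+4\xi2^i,$$

both rounded up. By the triangle inequality, the concatenation of the two stored paths realizes the new label.

At the root, list the stored families in which all ends are sites. The running time is polynomial in $Z$ and in the number of multisets.

Now consider a given cover. In each cluster, take the maximal subpaths of its legs whose stations lie in that cluster, including an adjacent site where there is one. They arise by concatenating the corresponding subpaths of the children. Perform these concatenations in a balanced binary order.

The join along an edge $uv$ adds at most $t(u,v)+\kappa\nu\Delta(u,v)$ to the time and at most $e(u,v)+\Delta(u,v)$ to the consumption. Each contribution is rounded at most $1+L\lceil\log_2M\rceil$ times. By (5), the resulting labels are bounded by (7). Their multiset is therefore generated, and the family stored with it is the required cover. □

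### 5.3 Removing legs

Two difficulties remain. Inequality (6) holds only in expectation, whereas every leg must respect its budgets. Moreover, Theorem 4.1 may lose a fraction $\eta$ of the jobs in each class. We resolve both by distributing some legs among the others.

**Lemma 5.2.** *Fix a family of legs that visits every station exactly once and has $n_c^*$ legs of class $c$. With probability at least $1/2$, the list of Lemma 5.1 contains a cover whose legs can be assigned to classes that they fit, with at most $\lceil(1-\eta)n_c^*\rceil$ legs assigned to class $c$.*

*Proof.* Consider a class $c$, and write $w=w_c$ and $n^*=n_c^*$. Let $A_c$ be the set of stations within distance $2w$ of its origin. This set contains all stations on legs of class $c$. Choose a $\sigma w$-net of $A_c$. For a net point $z$, the *group* $G_z$ consists of the legs of class $c$ that have a station within distance $\sigma w$ of $z$. There are at most $s$ groups per class.

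We first show that, with probability at least $1/2$, the following hold for all classes and groups:

$$\Delta(u,v)\le\sigma w\quad(u,v\in A_c),\qquad\qquad\sum_{\Gamma\in G_z}\Delta(\Gamma)\le\frac{\sigma^2w}{16s}\,|G_z|.\tag{8}$$

Take the least $i$ with $2^i\ge16\chi mw$. By (4), with probability at least $1-1/(4m)$ the set $A_c$ lies in one cluster of level $\min(i,L)$. In that case $\Delta(u,v)\le256\chi m\xi w\le\sigma w$ on $A_c$.

By (6), each leg of class $c$ has $\mathbb E\,\Delta(\Gamma)\le32\chi L\xi w$. Markov's inequality and (5) show that the second condition fails for a given group with probability at most $1/(8ms)$. A union bound proves the claim. Assume (8) from now on.

*Choice of the removed legs.* Call a group *thin* if it has fewer than $n^*/(2s)$ legs. At least $n^*/2$ legs of class $c$ lie in no thin group. Remove $\lfloor\eta n^*\rfloor$ of them. This takes at most $2\eta s|G_z|=\sigma|G_z|/(16s)$ legs from any group $G_z$.

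Also remove every leg with $\Delta(\Gamma)>\sigma w$. By (8), this takes at most $\sigma|G_z|/(16s)$ further legs from $G_z$. At least half of each group survives.

*Cutting.* Cut the station sequence of each removed leg greedily into maximal pieces of $(e+\Delta)$-length at most $\sigma w$. Each piece except the last, together with the following edge, has length greater than $\sigma w$. A leg $\Gamma$ therefore gives at most

$$1+\frac{2w+\Delta(\Gamma)}{\sigma w}\le\frac4\sigma\max\Big(1,\frac{\Delta(\Gamma)}{\sigma w}\Big)$$

pieces. Attach each piece to a net point $z$ within distance $\sigma w$ of its first station. The leg from which it came then belongs to $G_z$. By (8), the number of pieces attached to $z$ is at most

$$\frac4\sigma\Big(\frac{\sigma}{16s}+\frac{\sigma}{16s}\Big)|G_z|=\frac{|G_z|}{2s}.$$

*Insertion.* Spread each piece uniformly over the survivors of its group. A survivor receives at most $1/s$ from each group, and hence at most $1$ in total. By Hall's theorem, the pieces can be given to distinct survivors of their groups.

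Let $\Gamma$ receive a piece attached to $z$. Insert the piece just after a station of $\Gamma$ within distance $\sigma w$ of $z$. Going to the piece, traversing it and returning takes at most $2\sigma w+\sigma w+3\sigma w$. Thus the consumption grows by at most $6\sigma w$ and the time by at most $6\kappa\nu\sigma w$. The new leg has $\Delta$-length at most $4\sigma w$, since $\Gamma$, the piece and each of the two new edges contribute at most $\sigma w$.

We have $w\le e(\Gamma)$ and $\nu w\le t(\Gamma)$. For every survivor, modified or not, the numbers (7) are consequently at most

$$(1+\varepsilon)\big(t(\Gamma)+10\kappa\nu\sigma w\big)\le(1+\varepsilon)^3\tau_c,\qquad(1+\varepsilon)\big(e(\Gamma)+10\sigma w\big)\le(1+\varepsilon)^3w_c .$$

Both bounds are at most $4Z$. At most $n^*-\lfloor\eta n^*\rfloor=\lceil(1-\eta)n^*\rceil$ legs of class $c$ survive. Do this for every class, omit the legs without stations, and apply Lemma 5.1. □

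## 6 Approximation results

### 6.1 Proof of Theorem 2.1

Compute the list of Theorem 4.1, with the classes and the constant $\eta$ of Section 5.1. This takes time $Z^{O(\log^4Z)}$. Compute also the list of Lemma 5.1.

For each listed schedule and each listed cover, test by bipartite matching whether the legs can be assigned to distinct jobs whose classes they fit. If so, replace each assigned job by its leg, and every other job by the direct drive between its sites. The result is a $\rho$-plan with

$$\rho=(1+\varepsilon)^3/(1-\varepsilon),$$

and its value is at most that of the schedule. Return the best plan obtained.

To analyze the algorithm, take an optimal plan. Shortcut repeated visits to stations and omit legs of length zero. Replacing each leg by a job of its class gives a schedule of value at most $\mathrm{OPT}$. Let $(n_c^*)$ be its profile.

By Theorem 4.1, some listed schedule has value at most $\mathrm{OPT}$ and at least $\lceil(1-\eta)n_c^*\rceil$ jobs of each class $c$. By Lemma 5.2, with probability at least $1/2$ some listed cover passes the test with this schedule. Rescaling $\varepsilon$ by a constant factor completes the proof. □

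### 6.2 Arbitrary metrics

Theorem 4.1 can be combined with other routing algorithms. We use two published results.

- Given a metric, a root, a length bound and a set of marked points, a polynomial algorithm finds a path from the root, within the bound, that visits at least a quarter of the largest possible number of marked points [5].
- Given a metric, a depot and vehicles of different speeds, a polynomial algorithm finds tours from the depot that cover all points and whose largest completion time is within a constant factor of the minimum [7, Theorem 1.1].

**Corollary 6.1.** *For fixed $F$ and arbitrary metrics $t$ and $e$, an $O(\log(M+1))$-plan of value at most $\mathrm{OPT}$ can be found for every feasible instance in deterministic time $Z^{O(\log^4Z)}$. If $F=1$, the same holds with factor $O(\kappa)$.*

*Proof.* Take $\varepsilon=\eta=1/2$ and try every listed schedule. One of them has value at most $\mathrm{OPT}$ and satisfies $n_c^*\le2n_c$. Make two copies of each of its jobs. The legs of an optimal plan can then be assigned to distinct copies of their classes.

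A leg of class $c$ has length at most $4$ in the metric $t/\tau_c+e/w_c$. Go through the copies. For each one, use [5] to choose a path of length at most $4$ in its metric, starting from its origin, with the unvisited stations marked.

Let $U$ and $U'$ be the sets of unvisited stations before and after this pass. Each copy gains at least a quarter as many stations as its assigned leg has in $U'$. Hence $|U|-|U'|\ge|U'|/4$, and $O(\log(M+1))$ passes visit all stations. Each job drives its paths out and back, and then goes to its destination.

If $F=1$, keep the classes with $\nu w_c\le2\tau_c$. By (3), they include the classes of all optimal legs. Apply [7] to the metric $e$, with one vehicle of speed $w_c$ for each copy of class $c$. The minimum completion time is at most $2$. The resulting tours have consumption $O(w_c)$ and time $O(\kappa\tau_c)$, and each job drives two of them. □

### 6.3 Necessity of the augmentation

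**Lemma 6.2.** *Let $F=K=1$ and $t=e$, with data in unary. It is NP-hard to distinguish feasible instances from instances that remain infeasible in either of the following settings:*

1. *the metric is the Manhattan metric on points of the plane, and only one of $t$ and $e$ is divided by an arbitrary factor;*
2. *the metric is arbitrary, and both are divided by some absolute constant $\rho_0>1$.*

*Proof.* Take a traveling salesman instance with bound $B$, and make one city the depot. Set $p=1$, $T_{\rm Max}=B+2$, $E_0=H_0=0$ and $C^{\rm Veh}=C^{\rm MP}=R_0=B$. All other rates are zero.

A tour of length at most $B$ gives a plan. Conversely, the vehicle cannot leave before date $2$ and receives at most $B$ units. A plan for $t/\rho_1$ and $e/\rho_2$ therefore gives a tour of length at most $\min(\rho_1,\rho_2)B$.

The first assertion follows from the NP-hardness of Hamiltonicity in grid graphs [8]. The second follows from the APX-hardness of the traveling salesman problem with distances one and two [12]. □

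Thus neither improvement of the vehicles, nor the restriction on the metric, can simply be dropped from Theorem 2.1, unless NP has randomized quasi-polynomial algorithms.

## 7 Conclusion

We have extended *SMEPC* to optimized tours, any number of identical vehicles and a fixed number of plants. For comparable doubling metrics and unary data, with release of surplus hydrogen, the optimal value can be reached in randomized quasi-polynomial time by vehicles that are better by a factor $1+\varepsilon$. The relay construction uses no geometry, and it also yields guarantees in arbitrary metrics.

The result is theoretical, as the exponents are too large for computation. We do not know whether polynomial time is possible. Cargo capacities, precedence constraints between pick-ups and deliveries, and an unbounded number of plants also remain open.

## References

[1] S. Arora, *Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems.* J. ACM 45 (1998) 753–782.

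[2] F. Bendali, E. Y. Mole Kamga, J. Mailfert, A. Quilliot and H. Toussaint, *A linear formulation for the Synchronous Management of Energy Production and Consumption.* Manuscript, LIMOS, Clermont-Ferrand.

[3] F. Bendali, E. Mole Kamga, J. Mailfert, A. Quilliot and H. Toussaint, *Synchronizing energy production and vehicle routing.* RAIRO-Oper. Res. 55 (2021) 2141–2163.

[4] F. Bendali, E. Mole Kamga, J. Mailfert, A. Quilliot and H. Toussaint, *Pipe-lining dynamic programming processes to synchronize both the production and the consumption of energy.* RAIRO-Oper. Res. 55 (2021) 2359–2383.

[5] A. Blum, S. Chawla, D. R. Karger, T. Lane, A. Meyerson and M. Minkoff, *Approximation algorithms for orienteering and discounted-reward TSP.* SIAM J. Comput. 37 (2007) 653–670.

[6] A. Das and C. Mathieu, *A quasipolynomial time approximation scheme for Euclidean capacitated vehicle routing.* Algorithmica 73 (2015) 115–142.

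[7] I. L. Gørtz, M. Molinaro, V. Nagarajan and R. Ravi, *Capacitated vehicle routing with non-uniform speeds.* Math. Oper. Res. 41 (2016) 318–331; arXiv:1012.1850.

[8] A. Itai, C. H. Papadimitriou and J. L. Szwarcfiter, *Hamilton paths in grid graphs.* SIAM J. Comput. 11 (1982) 676–686.

[9] A. Jayaprakash and M. R. Salavatipour, *Approximation schemes for capacitated vehicle routing on graphs of bounded treewidth, bounded doubling, or highway dimension.* Proc. SODA (2022).

[10] Ç. Koç, O. Jabali, J. Mendoza and G. Laporte, *The electric vehicle routing problem with shared charging stations.* Int. Trans. Oper. Res. 26 (2019) 1211–1243.

[11] V. Nagarajan and R. Ravi, *Approximation algorithms for distance constrained vehicle routing problems.* Networks 59 (2012) 209–214.

[12] C. H. Papadimitriou and M. Yannakakis, *The traveling salesman problem with distances one and two.* Math. Oper. Res. 18 (1993) 1–11.

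[13] D. B. Shmoys and É. Tardos, *An approximation algorithm for the generalized assignment problem.* Math. Program. 62 (1993) 461–474.

[14] K. Sundar and S. Rathinam, *Algorithms for routing an unmanned aerial vehicle in the presence of refueling depots.* arXiv:1304.0494 (2013).

[15] K. Talwar, *Bypassing the embedding: algorithms for low dimensional metrics.* Proc. STOC (2004) 281–290.

[16] M. de Vos, R. N. van Lieshout and T. Dollevoet, *Electric vehicle scheduling with capacitated charging stations and partial charging.* arXiv:2207.13734 (2022).
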